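# SHARP BOUNDS FOR THE EXACT EFFICIENCY OF HIGHER ORDER GAUSSIAN-BASED KERNELS

Claude

*Autonomous unpublished manuscript*

Two Gaussian-based kernels of different orders are compared through the sample sizes they need to reach the same exact mean integrated squared error (MISE), each at its best window width. It is shown that, for every density smooth enough for both asymptotic approximations to be finite, the higher order kernel takes the lead for good strictly earlier than those approximations predict. The largest possible ratio of the true to the predicted sample size is determined for every pair of orders. For orders 2 and 4 its numerical value is 0.501, and for consecutive high orders it tends to zero. The loss from using the higher order kernel too early is also bounded, uniformly over square-integrable densities. As the sample size grows, the worst ratio of the sample sizes needed by orders 4 and 2 converges to a number between 1.207 and 1.215. The corresponding limit for all higher orders together is exactly $2\sqrt2-1$.

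*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Exact MISE, Gaussian-based kernel, kernel order, normal mixture, relative efficiency, window width.

## 1. Introduction

For a smooth density, a kernel of higher order eventually gives a smaller MISE than one of lower order. The sample size at which this happens is easy to predict from the asymptotic MISE (AMISE), which involves the density only through one integrated squared derivative for each kernel. The exact MISE depends on the whole Fourier spectrum of the density, and the better kernel can change repeatedly as the sample grows. For this reason exact comparisons have been made one density at a time.

Marron and Wand (1992) made such comparisons for fifteen normal mixtures and the Gaussian-based kernels of Wand and Schucany (1990). Their Table 2 lists the sample sizes beyond which order 4 needs less than 100%, 90% and 75% of the data needed by order 2. Wherever the table permits a comparison, the exact threshold lies far below the asymptotic one. They also report that, before either kernel dominates, the ratio of sample sizes rises to only about 125%. Here we ask whether these patterns belong to the fifteen examples or to all densities.

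Later work has enlarged the stock of examples. Jones and Signorini (1997) compared higher order methods by simulation. Hansen (2005), whose aim is nearest to ours, chose the kernel order by numerical minimax regret over two-component normal mixtures. Glad, Hjort and Ushakov (2007) located the crossing point for the sinc kernel at the normal and Cauchy densities, and Oryshchenko (2020) treated distribution functions. We know of no earlier bound on the exact threshold, or sharp bound on the exact efficiency, that covers all densities.

The idea of looking for the worst case of an efficiency is that of Hodges and Lehmann (1956). In linear regression, risks of different spectral filters have been compared within constant factors, problem by problem, by Dhillon, Foster, Kakade and Ungar (2013), Ali, Kolter and Tibshirani (2019) and Kim, Fu, Bartlett, Lee and Wu (2026).

Section 2 sets up the comparison. In Section 3 it is shown that the AMISE threshold, when finite, is always too large, and the least factor by which it is too large is found. The reason is that, once the two integrated squared derivatives are given, the least favorable spectrum is essentially a single frequency. Section 4 concerns the largest loss that the higher order kernel can suffer, and needs no smoothness. Section 5 contains the proofs.

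Throughout, the kernels are Gaussian-based and each is used with its MISE optimal window width. The cost of estimating that window width is not considered.

## 2. Exact and asymptotic efficiency

Write $R(g)=\int g^2$. Let $f$ be a density with $R(f)<\infty$ and characteristic function $\varphi$. Its *spectrum* is the measure $\mu(dt)=\pi^{-1}|\varphi(t)|^2dt$ on $(0,\infty)$, so that $R(f^{(j)})=\int t^{2j}d\mu$.

With $\phi$ the standard normal density, the Gaussian-based kernel of order $2r$ is
$$G_{2r}=\sum_{j=0}^{r-1}\frac{(-1)^j}{2^jj!}\phi^{(2j)} .$$
Let $F_r$ be the gamma distribution function with shape $r$ and unit scale, and let $Q_r=1-F_r$. Since $Q_r(u)=e^{-u}\sum_{j<r}u^j/j!$, the Fourier transform of $G_{2r}$ is $Q_r(t^2/2)$. Put $C_r=R(G_{2r})$.

By Parseval's identity [Watson and Leadbetter (1963)], the estimator with kernel $G_{2r}$, window width $h$ and $n$ independent observations has
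$$\mathrm{MISE}_r(h,n)=\frac{C_r}{nh}-\frac1n\int Q_r(h^2t^2/2)^2d\mu+\int F_r(h^2t^2/2)^2d\mu .\tag{2.1}$$
The first two terms form the integrated variance $\mathrm{IV}(h)$, which is positive. The first alone is its asymptotic version $\mathrm{AIV}(h)$. The third is the integrated squared bias $\mathrm{ISB}(h)$. We use (2.1) for all real $n>0$.

The minimum over $h$ is attained [compare Chacón, Montanero, Nogales and Pérez (2007)]. Indeed, (2.1) tends to infinity as $h\to0$, while as $h\to\infty$,
$$h\{\mathrm{MISE}_r(h,n)-R(f)\}\to-\pi^{-1}\int_0^\infty\{1-F_r(t^2/2)^2\}\,dt<0 .$$
As $n$ runs through $(0,\infty)$, the minimum decreases continuously and strictly from $R(f)$ to 0.

Fix integers $1\le r<s$ and put $a=C_s/C_r>1$. Following Marron and Wand (1992), define
$$\mathrm{RE}(n)=n'/n,\qquad\text{where}\qquad \min_h\mathrm{MISE}_s(h,n')=\min_h\mathrm{MISE}_r(h,n).$$
Values below 1 favor the higher order. For $0<\rho\le1$, the *exact threshold* is
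$$N(\rho)=\sup\{n>0:\mathrm{RE}(n)\ge\rho\},$$
with $\sup\emptyset=0$. When $R(f^{(2s)})<\infty$, define $\mathrm{RE}_A(n)$ and $N_A(\rho)$ in the same way from
$$\mathrm{AMISE}_j(h,n)=\frac{C_j}{nh}+\frac{h^{4j}R(f^{(2j)})}{(2^jj!)^2},\qquad j=r,s.$$
The function $\mathrm{RE}_A$ is a constant times a negative power of $n$, so $N_A(\rho)$ is the unique solution of $\mathrm{RE}_A(n)=\rho$.

## 3. Comparison of the exact and asymptotic thresholds

Suppose that $R(f^{(2s)})<\infty$. Define positive numbers $m$, $\tau$ and $n_f$ by
$$m\tau^{4r}=R(f^{(2r)}),\qquad m\tau^{4s}=R(f^{(2s)}),\qquad n_f=\frac{C_r\tau}{\sqrt2\,m}.$$
Neither AMISE can distinguish $\mu$ from a point mass $m$ at the frequency $\tau$. This suggests considering, for $M>0$ and $k=(a/\rho)^2>1$, the elementary functions
$$\ell_r(u)=\frac1{M\sqrt u}+F_r(u)^2,\qquad \ell_s(u)=\frac1{M\sqrt u}+F_s(ku)^2,\qquad u>0.\tag{3.1}$$
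Let $\ell_r^A$ and $\ell_s^A$ be the same functions with $F_j(y)$ replaced by its leading term $y^j/j!$. If $M=n/n_f$ and $u=h^2\tau^2/2$, then
$$\mathrm{AMISE}_r(h,n)=m\ell_r^A(u),\qquad \mathrm{AMISE}_s(\sqrt k\,h,\rho n)=m\ell_s^A(u).$$
Hence $N_A(\rho)=n_fM_A$, where $M_A$ is the value of $M$ at which $\min\ell_s^A=\min\ell_r^A$. Put
$$M_*=\inf\{M:\inf\ell_s<\inf\ell_r\},\qquad \gamma_{r,s}(\rho)=M_*/M_A .$$
These constants do not depend on $f$.

**THEOREM 3.1.** *Let $r<s$ and $0<\rho\le1$. Every density with $R(f^{(2s)})<\infty$ satisfies*
$$N(\rho)\le\gamma_{r,s}(\rho)\,N_A(\rho).$$
*The constant cannot be reduced, even if $f$ is restricted to finite normal mixtures.*

**THEOREM 3.2.** *For all $r<s$ and $0<\rho\le1$, we have $0<\gamma_{r,s}(\rho)<1$. Furthermore, as $r\to\infty$,*
$$\gamma_{r,r+1}(1)=\exp\{-(r/\pi)^{1/2}+O(1)\}.$$

Taking $\rho=\mathrm{RE}_A(n)$ gives:

**COROLLARY 3.1.** *If $R(f^{(2s)})<\infty$ and $\mathrm{RE}_A(n)\le1$, then $\mathrm{RE}(n)<\mathrm{RE}_A(n)$.*

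So whenever the asymptotic formulae promise a saving of data, the true saving is greater. This holds even when both formulae are poor approximations. It does not follow from the inequality $\mathrm{MISE}<\mathrm{AMISE}$, since the errors for the two kernels have the same sign. The second part of Theorem 3.2 shows that, for consecutive high orders, there is no density at all for which the predicted crossing point has the right order of magnitude.

For orders 2 and 4 we have $a=27/16$ and $M_A=(9/10)^{45/4}2^{-13/4}(a/\rho)^{10}$, so that
$$N_A(\rho)\approx1.200\,\rho^{-10}R(f^{(4)})^{5/4}R(f'')^{-9/4}.$$
For the normal density this gives the values 85, 245 and 1516 of Marron and Wand. Table 1 shows the sharp constants. They are numerical evaluations from (3.1) and are not used in any proof.

TABLE 1. *Ratio of exact to asymptotic threshold, kernel orders 2 and 4*

| $\rho$ | 100% | 90% | 75% |
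|---|---|---|---|
| Supremum over all densities, $\gamma_{1,2}(\rho)$ | 0.501 | 0.517 | 0.593 |
| Largest among the fully reported pairs of Marron and Wand | 0.26 | 0.26 | 0.31 |

The lead may pass back and forth between these two kernels, but it cannot do so after about half of the predicted sample size. The densities that come close to the bound consist of a broad envelope carrying a regular ripple, like a claw density with very many fingers.

## 4. The largest loss from a higher order kernel

Before the threshold, $\mathrm{RE}(n)$ may exceed 1. The amount by which it can do so is governed by
$$\Lambda_{r,s}=\inf\big\{a\,EW^{1/2}:\ EF_s(u/W)^2\le F_r(u)^2\text{ for all }u>0\big\}.\tag{4.1}$$
The infimum is over random variables $W\ge0$, with $F_s(\infty)=1$. The constraint says that order $2s$, used with the random window width $hW^{-1/2}$, has on average no more squared bias at any frequency than order $2r$ with window width $h$. The quantity being minimized is the price paid in variance.

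**THEOREM 4.1.** *Let $R(f)<\infty$ and let $h$ minimize $\mathrm{MISE}_r(\cdot,n)$. Then*
$$\mathrm{RE}(n)\le1+(\Lambda_{r,s}-1)\frac{\mathrm{AIV}(h)}{\mathrm{IV}(h)},\tag{4.2}$$
*where the variances are those of order $2r$. As $n\to\infty$, their ratio is $1+O(n^{-1/(4r+1)})$ uniformly in $f$, and*
$$\lim_{n\to\infty}\ \sup_f\ \mathrm{RE}(n)=\Lambda_{r,s}.$$
*The supremum may be taken over all square-integrable densities or over finite normal mixtures.*

**THEOREM 4.2.** *Let $\lambda_r=2G_{2r}(0)/C_r-1$. Then $\lambda_r$ decreases strictly to 1, and*
$$\lambda_r/\lambda_s\le\Lambda_{r,s}\le\lambda_r .$$
*For orders 2 and 4,*
$$1.207<\Lambda_{1,2}<1.215 .$$

The error term in Theorem 4.1 does not involve $s$, so we also have:

**COROLLARY 4.1.** *As $n\to\infty$, $\sup_{s>r}\sup_f\mathrm{RE}(n)\to\lambda_r$. For the ordinary Gaussian kernel, $\lambda_1=2\sqrt2-1$.*

Thus in large samples the fourth order kernel needs at most about 21% more data than the Gaussian kernel, however fine the structure of the density. At every large sample size some normal mixture makes it need about that much. In small samples our guarantee is the weaker bound (4.2). We have not found a closed form for $\Lambda_{1,2}$.

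## 5. Proofs

For real $z\ge1$ we shall use
$$F_z(u)=\frac{u^ze_z(u)}{\Gamma(z+1)},\qquad e_z(u)=\int_0^1zy^{z-1}e^{-uy}dy=e^{-u}S,\tag{5.1}$$
where
$$S=\sum_{j\ge0}S_j,\qquad S_0=1,\qquad S_j=\frac{u^j}{(z+1)\cdots(z+j)}.$$
In particular $F_z(u)/\{uF_z'(u)\}=S/z$. The hazard rate $F_z'/Q_z$ is nondecreasing, because $F_z'$ is log-concave.

Theorems 4.2 and 4.1 are proved first, since they are needed for the sharpness of Theorem 3.1.

**LEMMA 5.1.** *For $j=1,2,\ldots$,*
$$\frac{G_{2j+2}(0)}{G_{2j}(0)}=1+\frac1{2j},\qquad \frac{C_{j+1}}{C_j}\ge1+\frac1{2j}+\frac3{16j^2}>e^{1/(2j)} .$$
*Also $C_{j+1}/C_j=1+(2j)^{-1}+(4\sqrt\pi)^{-1}j^{-3/2}+O(j^{-2})$.*

PROOF. Put $u=t^2/2$, $Q=Q_j(u)$ and $Z=uF_j'(u)/Q$. Then $Q_{j+1}(u)=Q(1+Z/j)$ and $t\,dQ/dt=-2ZQ$. The monotone hazard rate gives $t\,dZ/dt\ge2Z$. Integration by parts over $t>0$ yields
$$\int ZQ=\tfrac12\int Q,\qquad \int ZQ^2=\tfrac14\int Q^2,$$
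$$\int Z^2Q^2=\tfrac14\int Q^2\Big(Z+t\frac{dZ}{dt}\Big)\ge\tfrac3{16}\int Q^2 .$$
Since $\pi G_{2j}(0)=\int Q$ and $\pi C_j=\int Q^2$, the first two assertions follow. The expansion follows from
$$j^{-2}\int Z^2Q^2=\frac{\Gamma(2j+1/2)}{2^{2j+1}(j!)^2}=\frac{1+O(j^{-1})}{2\sqrt{2\pi}\,j}$$
and $\int Q^2=E\{2\min(X_1,X_2)\}^{1/2}=\sqrt{2j}+O(1)$, where the $X_i$ are independent with law $F_j$. □

**PROOF OF THEOREM 4.2.** For independent $X_1,X_2$ with law $F_j$,
$$\pi C_j=E\{2\min X_i\}^{1/2},\qquad \pi\lambda_jC_j=\int_0^\infty\{1-F_j(t^2/2)^2\}dt=E\{2\max X_i\}^{1/2}.\tag{5.2}$$
Hence $\lambda_j\to1$. By Lemma 5.1 the sequence decreases strictly.

If $W$ satisfies the constraint in (4.1), subtract both sides from 1, put $u=t^2/2$ and integrate over $t$. This gives $\lambda_sC_sEW^{1/2}\ge\lambda_rC_r$, which is the lower bound.

For the upper bound, let $X_1,X_2$ have law $F_s$ and let $B_1,B_2$ be Beta$(r,s-r)$, all independent. Then $B_iX_i$ has law $F_r$. For $W=\max B_i$,
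$$W\min X_i\le\max B_iX_i\le W\max X_i .$$
The second inequality shows that $W$ satisfies the constraint. The first, with (5.2), gives $C_sEW^{1/2}\le\lambda_rC_r$.

Now let $r=1$ and $s=2$. Here $\lambda_1=2\sqrt2-1$ and $\lambda_2=16\sqrt2/9-1$, so $\lambda_1/\lambda_2>1.207$. For the upper bound take $W=\max(U,W_0)$, where $U$ is uniform on $(0,1)$ and, independently, $W_0$ equals $1/2$, $1/4$, $1/8$ with probabilities $12/40$, $11/40$, $17/40$. Then
$$aEW^{1/2}=\tfrac{27}{16}\big(\tfrac23+\tfrac13EW_0^{3/2}\big)=1.2145\ldots .$$

To check the constraint, put
$$\Theta(v)=2e^{-v}-(1+v/2)e^{-2v},\qquad J(v)=-\Theta'(v)=2e^{-v}-(3/2+v)e^{-2v}.$$
Then $1-F_2(v)^2=\Theta(v)+vJ(v)$, so $1-F_2(u/w)^2$ is the derivative of $w\Theta(u/w)$ in $w$. Integrating over $U$ gives
$$E\{1-F_2(u/W)^2\}=\Theta(u)+uEJ(u/W_0),$$
whereas $1-F_1(u)^2=\Theta(u)+ue^{-2u}/2$. With $y=2u$, it therefore suffices to show that
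$$80e^{8y}\{EJ(u/W_0)-e^{-y}/2\}=8e^{7y}+(8-24y)e^{6y}+(35-44y)e^{4y}-51-136y$$
is nonnegative. The constant term of its Taylor series is 0 and the coefficient of $y$ is 40. For $j\ge2$ the coefficient of $(6y)^j/j!$ is
$$\{8(7/6)^j+8-4j\}-(11j-35)(2/3)^j .$$
The term in braces is smallest at $j=8$, where it exceeds 3. The subtracted term is largest at $j=6$, where it is below 3. □

The next lemma shows that any finite set of frequencies can be imitated by densities.

**LEMMA 5.2.** *Let $t_1,\ldots,t_I$ be distinct positive frequencies, let $m_1,\ldots,m_I\ge0$ be masses and let $\rho>0$. Put $\rho_r=1$, $\rho_s=\rho$ and*
$$\mathcal R_j(h)=\frac{C_j}{\rho_jh}+\sum_im_iF_j(h^2t_i^2/2)^2,\qquad j=r,s.$$
*There are finite normal mixtures $f_n$ for which, as $n\to\infty$ and for $j=r,s$,*
$$n\min_h\mathrm{MISE}_j(h,\rho_jn)\to\inf_h\mathcal R_j(h),\qquad nR(f_n^{(2j)})\to\sum_im_it_i^{4j}.$$

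PROOF. Let $g$ be the density with characteristic function $(1-|t|)_+$. Put $\epsilon_i=(3\pi\delta m_i/2)^{1/2}$, with $\delta>0$ so small that $2\sum\epsilon_i\le1$. Let $\sigma=\delta n$ and
$$f_n(x)=\sigma^{-1}g(x/\sigma)\Big\{1+2\sum_i\epsilon_i\cos t_ix\Big\}.$$
For large $n$ this is a density. The measure $n\mu$ has mass $m_i$ within $1/\sigma$ of $t_i$, mass $1/(3\pi\delta)$ on $(0,1/\sigma)$, and no other mass. This gives the second limit.

Multiply (2.1) by $n$. The second term tends to 0 uniformly in $h$. The bias from the interval around $t_i$ converges uniformly in $h$, because $uF_j'(u)$ is bounded. The bias from $(0,1/\sigma)$ is nonnegative and tends to 0 for each fixed $h$. This gives the first limit.

Finally, convolving $f_n$ with a narrow normal density and discretizing the mixing distribution approximates it in $L_2$, together with its first $2s$ derivatives, by finite normal mixtures. For fixed $n$, (2.1) is continuous in $f\in L_2$ uniformly in $h$. So $f_n$ may be replaced by such a mixture. □

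**PROOF OF THEOREM 4.1.** Let $W$ satisfy the constraint in (4.1), with $A=aEW^{1/2}<\infty$. Letting $u\to0$ shows that $W>0$ almost surely, and $A>1$ by Theorem 4.2. Jensen's inequality gives $EF_s(u/W)\le F_r(u)$, and then $EQ_s(u/W)^2\ge Q_r(u)^2$. By (2.1),
$$E\,\mathrm{MISE}_s(hW^{-1/2},\rho n)\le\rho^{-1}\{(A-1)\mathrm{AIV}(h)+\mathrm{IV}(h)\}+\mathrm{ISB}(h).$$
The right side equals $\mathrm{MISE}_r(h,n)$ when $\rho=1+(A-1)\mathrm{AIV}(h)/\mathrm{IV}(h)$. Taking the infimum over $W$ proves (4.2).

Write $u=h^2t^2/2$. Since the derivative of (2.1) vanishes at $h$,
$$\int4uF_r'(u)F_r(u)\,d\mu\le C_r/(nh).$$
The function $\omega=4uF_r'F_r/Q_r^2$ is increasing, and $\omega(u)\ge cu^{2r}$ on $(0,1]$ for some $c=c(r)>0$. Split the following integral at $u=\delta\le1$, and use $|\varphi|\le1$ on the lower part:
$$1-\frac{\mathrm{IV}(h)}{\mathrm{AIV}(h)}=\frac h{C_r}\int Q_r(u)^2d\mu\le\frac{\sqrt{2\delta}}{\pi C_r}+\frac1{cn\delta^{2r}}.$$
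The choice $\delta=n^{-2/(4r+1)}$ gives the stated rate.

It remains to bound the supremum from below. Fix $0<\rho<\Lambda_{r,s}$. By Lemma 5.2 it is enough to find frequencies and masses with
$$\inf\mathcal R_s>\inf\mathcal R_r.\tag{5.3}$$

The set $\mathcal P$ of laws of $W\ge0$ with $aEW^{1/2}\le\rho$ is convex and weakly compact. For each $u>0$, the functional $D_u=EF_s(u/W)^2-F_r(u)^2$ is affine and continuous on $\mathcal P$. The open sets $\{D_u>0\}$ cover $\mathcal P$, so finitely many, indexed by $u_1,\ldots,u_I$, already do. The image of $\mathcal P$ under $(D_{u_1},\ldots,D_{u_I})$ is then a compact convex set disjoint from $(-\infty,0]^I$. Separation gives $m_i\ge0$ and $\eta>0$ with $\sum m_iD_{u_i}\ge\eta$ on $\mathcal P$.

Put $B(w)=\sum m_i\{F_s(u_i/w)^2-F_r(u_i)^2\}$. The convex hull of the points $(a\sqrt w,B(w))$, $w\ge0$, misses $(-\infty,\rho)\times(-\infty,\eta)$. So there are $\alpha,\beta\ge0$, not both zero, with
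$$\alpha(a\sqrt w-\rho)+\beta\{B(w)-\eta\}\ge0\qquad\text{for all }w\ge0.$$
Taking $w=0$ shows that $\beta>0$, and letting $w\to\infty$ shows that $\alpha>0$. Multiply by $C_r/(\alpha\rho)$, absorb the positive constant into the $m_i$ and $\eta$, and set $w=h^{-2}$ and $t_i=\sqrt{2u_i}$. The result is $\mathcal R_s(h)\ge\mathcal R_r(1)+\eta$ for all $h$, which proves (5.3). □

We turn to the results of Section 3.

**LEMMA 5.3.** *Let $k>1$.*

(a) *The function $F_r(u)-F_s(ku)$ has exactly one positive zero $u_c$. The zero is simple, and the sign changes there from $+$ to $-$.*

(b) *Let $0<v<u_c$ and $q=F_s(kv)/F_r(v)<1$. There is $c\in[0,s-r)$ such that*
$$F_s(kvx)\le q\,x^cF_r(vx)\qquad\text{for all }x>0.$$

PROOF. For $K\ge1$ consider $F_r(u)-KF_s(ku)$. It starts from 0 and tends to $1-K\le0$. The ratio $F_r'(u)/F_s'(ku)$ is proportional to $u^{r-s}e^{(k-1)u}$, which is strictly convex in $\log u$ and tends to infinity at both ends. So the derivative of the function has the signs $+,-,+$, and the function is negative throughout the last stretch. It therefore has a single zero, which is simple and lies in the middle stretch. Part (a) is the case $K=1$.

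For (b), let $c$ be the derivative of $\log\{F_s(ku)/F_r(u)\}$ with respect to $\log u$ at $v$. The case $K=1/q$ shows that $c\ge0$. The function
$$D(u)=q(u/v)^cF_r(u)-F_s(ku)$$
satisfies $D(0)=D(v)=D'(v)=0$. By (5.1) with $z=r$,
$$1+\frac{D'(u)}{kF_s'(ku)}=\text{const}\cdot u^{c+r-s}e^{(k-1)u}(1+cS/r).$$
The right side is a positive combination of the powers $u^{c+r-s+j}$, $j\ge0$, so it is strictly convex in $\log u$. Hence $D'$ has at most two zeros. One is $v$, and by Rolle's theorem another lies in $(0,v)$. Thus $D'$ has the signs $+,-,+$, and $D\ge0$. Since the right side takes the value 1 twice, it contains a negative power. So $c<s-r$. □

By part (a), $\ell_s<\ell_r$ to the left of $u_c$ and $\ell_s>\ell_r$ to the right. Consequently $\inf\ell_s<\inf\ell_r$ if and only if
$$\min_{u\le u_c}M\{\ell_s(u)-F_r(u_c)^2\}<\inf_{u\ge u_c}M\{\ell_r(u)-F_r(u_c)^2\}.\tag{5.4}$$
The left side is nonincreasing in $M$ and tends to $-\infty$. The right side is nondecreasing. So $M_*$ is finite and (5.4) holds for every $M>M_*$.

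**PROOF OF THEOREM 3.1.** Let $M=n/n_f>M_*$. We must show that $\mathrm{RE}(n)<\rho$.

Let $\nu$ be the image of $\mu/m$ under $x=t^2/\tau^2$. With $u=h^2\tau^2/2$, the quantities $\mathrm{MISE}_r(h,n)/m$ and $\mathrm{MISE}_s(\sqrt k\,h,\rho n)/m$ are
$$\mathcal M_r(u)=\frac1{M\sqrt u}+\int F_r(ux)^2d\nu-\frac1n\int Q_r(ux)^2d\nu,$$
$$\mathcal M_s(u)=\frac1{M\sqrt u}+\int F_s(kux)^2d\nu-\frac1{\rho n}\int Q_s(kux)^2d\nu .$$
By the definition of $m$ and $\tau$, the measure $x^{2r}\nu(dx)$ is the law of a random variable $X$ with $EX^{2(s-r)}=1$. Hence $EX^p\le1$ for $0\le p\le2(s-r)$.

We first compare different window widths for order $2r$. By (5.1), $F_r(u)^2=\int_0^uy^{2r-1}g(y)\,dy$, where $g(y)=2e^{-y}e_r(y)/\{r!(r-1)!\}$ is convex and decreasing. Therefore
$$\int F_r(ux)^2d\nu-F_r(u)^2=\int_0^uy^{2r-1}\{Eg(yX)-g(y)\}\,dy.\tag{5.5}$$
The integrand is nonnegative, by Jensen's inequality and $EX\le1$. Since $Q_r$ is decreasing, it follows that
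$$\mathcal M_r(u)-\mathcal M_r(v)\ge\ell_r(u)-\ell_r(v),\qquad u\ge v.\tag{5.6}$$

We next compare the two orders at a point $v<u_c$. Take $q$ and $c$ from Lemma 5.3(b). As $x^{2c}$ is nondecreasing and $e_r(vx)^2$ is decreasing,
$$E\{X^{2c}e_r(vX)^2\}\le EX^{2c}\,Ee_r(vX)^2\le Ee_r(vX)^2 .$$
The lemma now gives $\int F_s(kvx)^2d\nu\le q^2\int F_r(vx)^2d\nu$. Together with (5.5), this yields
$$\int\{F_r(vx)^2-F_s(kvx)^2\}\,d\nu\ge(1-q^2)F_r(v)^2=\ell_r(v)-\ell_s(v)>0.\tag{5.7}$$

For the remaining terms, suppress the arguments $vx$ and $kvx$ and write
$$Q_s^2-Q_r^2=(F_r^2-F_s^2)\Big(\frac2{F_r+F_s}-1\Big).$$
The first factor changes sign once, from $+$ to $-$, at $x=u_c/v$. The second is positive and decreasing in $x$. Replacing the second factor by its value at $u_c/v$ can only lower the product, so $\int(Q_s^2-Q_r^2)\,d\nu>0$ by (5.7). Since $\rho\le1$, we obtain
$$\mathcal M_r(v)-\mathcal M_s(v)\ge\ell_r(v)-\ell_s(v)>0,\qquad v<u_c.\tag{5.8}$$

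Let $u$ minimize $\mathcal M_r$. If $u<u_c$, then $\mathcal M_s(u)<\mathcal M_r(u)$ by (5.8). If $u\ge u_c$, then (5.4) provides $v<u_c$ with $\ell_s(v)<\ell_r(u)$. Adding (5.6) and (5.8) gives
$$\mathcal M_r(u)-\mathcal M_s(v)\ge\ell_r(u)-\ell_s(v)>0.$$
In both cases $\mathrm{RE}(n)<\rho$, which proves the inequality.

For sharpness, it suffices to find normal mixtures and sample sizes with $\mathrm{RE}(n)>\rho$ and $n/n_f$ arbitrarily close to $M_*$. Let $M<M_*$, so that $\inf\ell_s\ge\inf\ell_r$. We claim that either this inequality is strict or $\inf\ell_s=1$.

If not, $\ell_s$ attains the common infimum at some $v$, and necessarily $v\le u_c$. If $v=u_c$, both functions are stationary there, contrary to the simplicity of the zero. If $v<u_c$, then $M\{\ell_s(v)-F_r(u_c)^2\}$ decreases strictly in $M$. So (5.4) holds for every larger $M$, contrary to $M<M_*$. This proves the claim.

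Suppose first that the inequality is strict for values of $M$ arbitrarily close to $M_*$. Apply Lemma 5.2 with unit mass at the single frequency $t_0=\sqrt2/(C_rM)$. Then $\inf\mathcal R_j=\inf\ell_j$ for $j=r,s$, and $n/n_{f_n}\to M$, as required.

Otherwise $\inf\ell_s=1$ for all $M$ just below $M_*$. Take two such values $M<M'$ and put $\theta=M/M'$. With $t_0$ as before, the property at $M'$ says that
$$1-F_s(h^2t_0^2/2)^2\le\theta C_s/(\rho h)\qquad\text{for all }h.\tag{5.9}$$
Since $\rho\le1<\Lambda_{r,s}$, there are frequencies $t_i$ and masses $m_i$ whose functions $\mathcal R_j$ satisfy (5.3). Combine the unit mass at $t_0$ with masses $\varepsilon m_i$ at $\varepsilon t_i$. At window width $h/\varepsilon$, the limiting risks of Lemma 5.2 for this combination are
$$\varepsilon\mathcal R_j(h)+F_j\{h^2t_0^2/(2\varepsilon^2)\}^2,\qquad j=r,s.$$

For $j=r$ the infimum is at most $1+\varepsilon\inf\mathcal R_r$. For $j=s$, (5.9) gives the lower bound $1+\varepsilon(1-\theta)C_s/(\rho h)$. This is at least $1+\varepsilon\inf\mathcal R_s$ for $h$ below some $h_0>0$ independent of $\varepsilon$. For $h\ge h_0$, the term $F_s^2$ is $1-o(\varepsilon)$ uniformly. So for small $\varepsilon$ the infimum for order $2s$ is strictly the larger. Lemma 5.2 again applies, and the limit of $n/n_{f_n}$ tends to $M$ as $\varepsilon\to0$. □

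**PROOF OF THEOREM 3.2.** If $\inf\ell_s<\inf\ell_r$, then $\ell_s(u)<1$ for some $u$. Markov's inequality gives
$$(M\sqrt u)^{-1}<2Q_s(ku)\le2(s/u)^{1/2},$$
and hence
$$M_*\ge1/(2\sqrt s)>0.\tag{5.10}$$

To prove $M_*<M_A$ it suffices, by continuity, to show that $\inf\ell_s<\inf\ell_r$ at $M=M_A$. Let $w$ be the common minimum of $\ell_r^A$ and $\ell_s^A$ there. We shall vary the order continuously while holding this asymptotic minimum fixed. For real $z\ge1$ put
$$b_z=\max_{u>0}\sqrt u\,\{w-u^{2z}/\Gamma(z+1)^2\}.$$
This is the unique $b$ for which $bu^{-1/2}+u^{2z}/\Gamma(z+1)^2$ has minimum $w$. The maximizer $u_z$ satisfies
$$u_z^{2z}=\frac{\Gamma(z+1)^2w}{4z+1},\qquad b_z=\frac{4zw\sqrt{u_z}}{4z+1}=\frac{4u_z^{2z+1/2}}{\Gamma(z)\Gamma(z+1)}.\tag{5.11}$$
In particular $b_r=1/M_A$ and $b_s=\sqrt k/M_A$. Define
$$H(z,u)=b_zu^{-1/2}+F_z(u)^2,\qquad L(z)=\inf_uH(z,u).$$
Then $L(r)=\inf\ell_r$ and $L(s)=\inf\ell_s$. We show that $L$ is strictly decreasing.

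*Step 1: $w<1$.* Suppose that $w\ge1$, and let $j\ge1$ be an integer. Stirling's lower bound and $2\pi(j+1)>4j+5$ give $u_{j+1}>(j+1)/e$. By Lemma 5.1, the number $k_j=(C_{j+1}/C_j)^2$ satisfies $k_j^j>e$. So at $u=u_{j+1}/k_j$,
$$\frac{u^j}{j!}=\frac{u_{j+1}^{j+1}}{(j+1)!}\cdot\frac{j+1}{u_{j+1}k_j^j}<\frac{u_{j+1}^{j+1}}{(j+1)!}.$$
Using this $u$ in the definition of $b_j$ gives $b_{j+1}/b_j<C_{j+1}/C_j$. Hence $a/\rho=b_s/b_r<a$, which contradicts $\rho\le1$.

*Step 2: location of the minimizers.* Since $e_z\le1$, we have $L(z)\le w<1$, and the infimum is attained. At a minimizer $u$,
$$V:=b_zu^{-1/2}=4uF_z(u)F_z'(u).\tag{5.12}$$
We claim that $u<z$. If $u\ge z$, log-concavity of $F_z'$ gives $uF_z'(u)/Q_z(u)\ge u-z+1\ge1$. Also $F_z(u)\ge1/2$, because the median of a gamma distribution lies below its mean [Chen and Rubin (1986)]. Then $L(z)\ge2Q_z(u)+F_z(u)^2\ge1$, a contradiction. Thus all minimizers lie in $(b_z^2,z)$, and it follows that $L$ is continuous.

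*Step 3: the derivative in $z$.* Let $\psi=\Gamma'/\Gamma$. From (5.11) and (5.1),
$$\frac{\partial\log b_z}{\partial z}=\frac{\psi(z+1)-\log u_z}{2z},$$
$$\frac{\partial\log F_z(u)}{\partial z}=-\frac1S\sum_{j\ge0}S_j\{\psi(z+j+1)-\log u\}.$$
At a minimizer, (5.12) says that $2F_z(u)^2=VS/(2z)$. Therefore
$$\frac{2z}V\,\frac{\partial H}{\partial z}=\log\frac u{u_z}-\sum_{j\ge1}S_j\{\psi(z+j+1)-\log u\}.\tag{5.13}$$

Comparing (5.12) with (5.11) gives $(2z+\frac12)\log(u/u_z)=u-\log e_z(u)$. By Jensen's inequality, $e_z(u)\ge e^{-uz/(z+1)}$. Hence
$$\log\frac u{u_z}\le\frac{2u(2z+1)}{(z+1)(4z+1)}<\frac{2u}{2z+1}.\tag{5.14}$$

For the sum, use the standard inequalities $\psi(y+1)>\log(y+\frac12)$ and $\log x\ge2(x-1)/(x+1)$ for $x\ge1$. With $y=z+j>u$, they give
$$\psi(y+1)-\log u>2-\frac{4u}{y+u+1/2}\ge\frac{2y}{y+u}-\frac{2u}{y+u+1},$$
where the last step is the convexity of $1/x$. Put $T_j=2(z+j)S_j/(z+j+u)$. Since $(z+j+1)S_{j+1}=uS_j$, the $j$th term of the sum exceeds $T_j-T_{j+1}$. The sum thus exceeds
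$$T_1=\frac{2u}{z+1+u}>\frac{2u}{2z+1}.$$
By (5.13) and (5.14), $\partial H/\partial z<0$ at every minimizer. So the continuous function $L$ has a negative upper right derivative everywhere, and is strictly decreasing. This proves that $\gamma_{r,s}(\rho)<1$.

*Step 4: high orders.* Let $s=r+1$, $\rho=1$ and $\beta=1/(2\sqrt\pi)$. By Lemma 5.1,
$$k=1+r^{-1}+\beta r^{-3/2}+O(r^{-2}).$$
From (5.11),
$$\frac{u_{r+1}}{u_r}=k\{1+O(r^{-2})\},\qquad \frac{u_{r+1}^{r+1}}{(r+1)!}=\frac{u_r^r}{r!}\{1+O(r^{-1})\}.$$
Solving these gives $u_r=(r/e)\exp\{-\beta r^{-1/2}+O(r^{-1})\}$. By Stirling's formula,
$$M_A=1/b_r=r^{-1/2}\exp\{(r/\pi)^{1/2}+O(1)\}.$$

In view of (5.10), it remains to show that $M_*=O(r^{-1/2})$. The ratio
$$kF_{r+1}'(ku)/F_r'(u)=k^{r+1}ue^{-(k-1)u}/r$$
increases for $u<1/(k-1)=r-\beta\sqrt r+O(1)$. At $u=r-2\sqrt r$ its logarithm is $(2\beta-\frac32)r^{-1}+O(r^{-3/2})$, which is negative for large $r$. Hence $u_c>r-2\sqrt r$. By the central limit theorem, $F_r(u_c)^2\ge\eta$ for some $\eta>0$ and all large $r$. For $M=2/(\eta\sqrt r)$,
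$$\ell_s(r/2)\le\eta/\sqrt2+F_r(r/2)^2<\eta$$
when $r$ is large. So (5.4) holds, and $M_*\le2/(\eta\sqrt r)$. □
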